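# PATHFINDER revisited: A short proof of consistency through the atoms of conditional distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

PATHFINDER, introduced by Goswami and Grover, inverts a many-to-one mapping by fitting a regression function together with weights on the data. Its main theorem says that the population solution approaches the largest pseudoinverse in mean square as the regularization vanishes. We give a three-step proof that uses no regularity of the forward mapping, no compactness and no optimality conditions. Under the theorem's hypotheses, it gives convergence in probability. It gives the mean-square bound exactly when a tail condition holds, for example when the estimates lie in a bounded stimulus set. The printed theorem omits such a condition, and a one-dimensional example shows that it is false without one.

## 1 Introduction

Designing a stimulus that evokes a prescribed neural response is an inverse problem. Different stimuli often evoke the same response, so one looks for a *pseudoinverse*, which selects one stimulus for each response. PATHFINDER (Goswami and Grover 2022) learns such a selection by weighted least squares, with a quadratic penalty of strength $\beta$ on the weights. Theorem 1 of that paper identifies the limit as $\beta\to0$: it is the pseudoinverse whose restricted domain is most probable.

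A proof has to deal with three difficulties. First, the objective is non-convex and the regression family is arbitrary, so there is no formula for the solution. Second, the solution is only an approximate inverse, and it can profit by merging nearby stimuli that have the same response. Third, the loss ignores errors wherever the weights vanish.

In this work, we use the observation that **the largest pseudoinverse selects the heaviest atom** of the conditional distribution of the stimulus given the response. Completing a square removes the weights, and shows that small balls around the solution must carry, on average, at least as much mass as these atoms. But a small ball carries little more than its own heaviest atom. Hence the balls must usually contain the atoms selected by the largest pseudoinverse.

Sec. 2 states the problem, Sec. 3 credits earlier ideas, and Sec. 4 introduces the quantities used in the argument. The whole proof is in Sec. 5.1. Secs. 5.2 and 5.3 examine the hypotheses, and Sec. 6 discusses extensions and limitations.

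## 2 Problem Statement and Notation

Let $\Theta\subseteq\mathbb R^n$ be a Borel set of stimuli, and let $g:\Theta\to\mathcal R_\Theta=g(\Theta)\subseteq\mathbb R^m$ be the forward mapping. All mappings are Borel measurable. The stimulus $\boldsymbol\theta$ has an arbitrary distribution on $\Theta$, and the response $\mathbf r=g(\boldsymbol\theta)$ is noiseless. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb I[\cdot]$ for an indicator.

Given a family $\mathcal F$ of mappings $\mathcal R_\Theta\to\mathbb R^n$ and $\beta>0$, the population version of PATHFINDER minimizes

$$
J_\beta(f,w)=\mathbb E\big[w(\boldsymbol\theta)\|f(\mathbf r)-\boldsymbol\theta\|^2+\beta w(\boldsymbol\theta)^2\big]
\quad\text{over } f\in\mathcal F,\ w\ge0,\ \mathbb E[w(\boldsymbol\theta)]=1. \tag{1}
$$

Let $(f_\beta,w_\beta)$ be any solution. As in the original theorem, solutions are presumed to exist.

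A *pseudoinverse* is a mapping $k:\mathcal R_\Theta\to\Theta$ with $g(k(r))=r$ for all $r$. Its *restricted domain* is $\{x:k(g(x))=x\}$, which has probability $\mathbb P(k(\mathbf r)=\boldsymbol\theta)$. The original theorem assumes that *the* pseudoinverse $g^{-1}_{max}$ with the most probable restricted domain exists. We abbreviate

$$
h=g^{-1}_{max},\qquad q=\mathbb P(h(\mathbf r)=\boldsymbol\theta),\qquad e_\beta=\|f_\beta(\mathbf r)-h(\mathbf r)\|,
$$

and take this assumption to mean that the maximizer is determined up to null sets:

> **(U)** Every pseudoinverse $k$ with $\mathbb P(k(\mathbf r)=\boldsymbol\theta)\ge q$ satisfies $k(\mathbf r)=h(\mathbf r)$ almost surely.

Without uniqueness, the error $e_\beta$ would depend on an arbitrary choice of $h$. Ties are treated in Sec. 6.

*Problem Statement*: Goswami and Grover assume that $g$ is Lipschitz and square-integrable, and that $h$ exists and belongs to $\mathcal F$. Their conclusion, with positive constants $c_1,c_2$, is

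$$
\forall\epsilon>0\ \ \exists A_\epsilon>0:\qquad \mathbb E[e_\beta^2]\le c_1\epsilon+c_2\sqrt\epsilon\quad\text{whenever }0<\beta\le A_\epsilon. \tag{2}
$$

Whatever the constants, (2) is equivalent to $\mathbb E[e_\beta^2]\to0$ as $\beta\to0$. Our goal is a short proof of (2) that covers every case in which it is true.

## 3 Background and existing approaches

**The original analysis**: The objective and the theorem are due to Goswami and Grover (2022). So is the idea of evaluating the penalty at weights that are uniform on a restricted domain, which we use in Step 2. Their proof is deferred to a supplement that we have not been able to consult. We know of no later proof, and we use no result of their paper.

**Learned sample weights**: Joint minimization over a predictor and penalized weights also underlies self-paced learning. Meng, Zhao, and Jiang (2015) show that eliminating the weights produces a robust loss, which for a quadratic penalty is constant beyond a threshold. Step 2 is a one-sided version of this principle.

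**Mode estimation**: Locating a mode by maximizing the mass of a small window goes back to Chernoff (1964) and, for regression, to Lee (1989). Feng, Fan, and Suykens (2020) prove consistency of modal regression when there is a continuous conditional density. Our conditional distributions have atoms, so those results do not apply. Step 3 adapts the classical device of bounding Lévy's concentration function using two independent copies. Deducing consistency from a well-separated maximum is also standard (van der Vaart 1998, Sec. 5.2), as is the final truncation, which comes from Vitali's convergence theorem.

## 4 Pseudoinverses as choices of atoms

We use two general facts about conditional distributions (Kallenberg 2002, Theorems 6.3–6.4 and Lemma 3.22).

1. There is a probability kernel $r\mapsto\mu_r$ from $\mathcal R_\Theta$ to $\Theta$ such that $\mathbb E[\varphi(\mathbf r,\boldsymbol\theta)]=\mathbb E\int\varphi(\mathbf r,x)\,\mu_{\mathbf r}(dx)$ for every measurable $\varphi\ge0$.
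2. This kernel can be sampled: there is a measurable $\Phi:\mathcal R_\Theta\times[0,1]\to\Theta$ such that $\Phi(r,U)$ has law $\mu_r$ when $U$ is uniform on $[0,1]$.

By the first fact, $\mu_r$ is concentrated on $\{x:g(x)=r\}$ for almost every $r$, and every mapping $k$ satisfies

$$
\mathbb P(k(\mathbf r)=\boldsymbol\theta)=\mathbb E\big[\mu_{\mathbf r}\{k(\mathbf r)\}\big]. \tag{3}
$$

Thus a pseudoinverse has a large restricted domain when it selects heavy atoms. This suggests three quantities:

$$
a(r)=\mu_r\{h(r)\},\qquad
b(r)=\sup_{x\ne h(r)}\mu_r\{x\},\qquad
\rho_\delta(r)=(\mu_r\otimes\mu_r)\{(x,y):0<\|x-y\|\le2\delta\}.
$$

Here $a$ is the mass selected by $h$, so $\mathbb E[a(\mathbf r)]=q$, and $b$ is the mass of its best rival. The quantity $\rho_\delta$ measures the opportunity to merge distinct nearby stimuli. The set defining it decreases to the empty set, so $\rho_\delta(r)\downarrow0$ as $\delta\downarrow0$ for every $r$.

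Integration against a kernel preserves measurability, so $a$, $\rho_\delta$ and $(r,x)\mapsto\mu_r\{x\}$ are measurable. So is $b$: for $t\ge0$, we have $b(r)>t$ exactly when $\{x\ne h(r):\mu_r\{x\}>t\}$ has positive $\mu_r$-measure.

## 5 Results

### 5.1 Theoretical Result

**Theorem 1.** *Suppose that $h=g^{-1}_{max}$ exists in the sense of (U) and belongs to $\mathcal F$. Then $q>0$ and*

$$
\mathbb P\big(e_\beta>\sqrt{2\beta/q}\,\big)\to0\qquad\text{as }\beta\to0. \tag{4}
$$

*If $\Theta$ is bounded and the members of $\mathcal F$ take values in $\Theta$, then (2) holds for all $c_1,c_2>0$. In general, (2) holds if and only if*

$$
\lim_{K\to\infty}\ \limsup_{\beta\to0}\ \mathbb E\big[e_\beta^2\,\mathbb I[e_\beta>K]\big]=0. \tag{T}
$$

*Proof.* **Step 1: $a(\mathbf r)>b(\mathbf r)$ almost surely.** Fix $u\in[0,1]$. Replace $h(r)$ by $\Phi(r,u)$ whenever that point lies in

$$
N_r=\{x\ne h(r):\ g(x)=r,\ \mu_r\{x\}\ge a(r)\}.
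$$

The result is a pseudoinverse, and by (3) its restricted domain has probability at least $q$. Hence (U) gives $\mathbb P(\Phi(\mathbf r,u)\in N_{\mathbf r})=0$. Integrating over $u$ shows that $\mu_r(N_r)=0$ for almost every $r$.

Take such an $r$ with $\mu_r$ concentrated on $\{g=r\}$. Then $a(r)>0$, since otherwise $\mu_r(N_r)=1$. It follows that $N_r$ is empty, since each of its points would have positive mass. So every other atom is lighter than $h(r)$. Only finitely many atoms have mass above $a(r)/2$, and therefore $b(r)<a(r)$. In particular, $q>0$.

**Step 2: small balls around the solution have average mass at least $q$.** Put $\delta=\sqrt{2\beta/q}$. For all real $w,d\ge0$,

$$
\frac{wd^2}{\beta}+w^2\ \ge\ \frac{2w}{q}-\frac{\mathbb I[d\le\delta]}{q^2}.
$$

For $d\le\delta$ this follows from $(w-1/q)^2\ge0$, and for $d>\delta$ from $d^2/\beta>2/q$. Taking expectations, every feasible pair satisfies

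$$
\frac{J_\beta(f,w)}{\beta}\ \ge\ \frac2q-\frac{\mathbb P(\|f(\mathbf r)-\boldsymbol\theta\|\le\delta)}{q^2}. \tag{5}
$$

The mapping $h$, with weight $1/q$ on its restricted domain and $0$ elsewhere, has cost $\beta/q$. Hence $J_\beta(f_\beta,w_\beta)\le\beta/q$. Writing $B_r$ for the closed ball of radius $\delta$ around $f_\beta(r)$, we get from (5)

$$
\mathbb E[\mu_{\mathbf r}(B_{\mathbf r})]=\mathbb P(\|f_\beta(\mathbf r)-\boldsymbol\theta\|\le\delta)\ \ge\ q. \tag{6}
$$

**Step 3: a small ball carries little more than its heaviest atom.** Suppose that every point of $B_r$ has mass at most $c$. Splitting $B_r\times B_r$ into its diagonal and the rest gives $\mu_r(B_r)^2\le c\,\mu_r(B_r)+\rho_\delta(r)$. Hence

$$
\mu_r(B_r)\le c+\sqrt{\rho_\delta(r)}.
$$

By Step 1 we may take $c=a(r)$, and when $h(r)\notin B_r$ we may take $c=b(r)$. Substituting into (6) and cancelling $\mathbb E[a(\mathbf r)]=q$ yields

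$$
\mathbb E\big[(a-b)(\mathbf r)\,\mathbb I[e_\beta>\delta]\big]\ \le\ \mathbb E\sqrt{\rho_\delta(\mathbf r)}. \tag{7}
$$

**Conclusion.** For every $t>0$, (7) implies

$$
\mathbb P(e_\beta>\delta)\le\mathbb P\big((a-b)(\mathbf r)\le t\big)+t^{-1}\,\mathbb E\sqrt{\rho_\delta(\mathbf r)}.
$$

The last term vanishes as $\beta\to0$, by bounded convergence. The first term on the right vanishes as $t\to0$, by Step 1. This proves (4). Finally,

$$
\mathbb E[e_\beta^2]\le\delta^2+K^2\,\mathbb P(e_\beta>\delta)+\mathbb E\big[e_\beta^2\,\mathbb I[e_\beta>K]\big].
$$

Letting $\beta\to0$ and then $K\to\infty$ shows that (T) implies (2). The converse holds because the last term is at most $\mathbb E[e_\beta^2]$. For estimates in a bounded $\Theta$, that term is zero once $K\ge\operatorname{diam}\Theta$. ∎

### 5.2 When the tail condition is automatic

The estimates need not be confined to $\Theta$. Case (iii) below covers the idealized setting that motivates the original theorem, in which the regression family is rich and its outputs are unrestricted.

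**Proposition 2.** *Under the hypotheses (U) and $h\in\mathcal F$, condition (T), and hence (2), holds in each of the following cases.*

*(i) All members of $\mathcal F$ take values in one bounded set.*

*(ii) The members of $\mathcal F$ have a common Lipschitz constant, and $\mathbb E\|g(\boldsymbol\theta)\|^2<\infty$.*

*(iii) $\Theta$ is bounded, and every bounded measurable mapping $\mathcal R_\Theta\to\mathbb R^n$ is a mean-square limit of members of $\mathcal F$ under the law of $\mathbf r$.*

*Proof.* See Supp. Sec. 2 below. ∎

### 5.3 Toy Example: the tail condition cannot be dropped

**Setup**: Let $\Theta=[-1,1]\cup[3,4]$, with density $3/10$ on the first interval and $2/5$ on the second. Let $g(x)=|x|$ on the first interval and $g(x)=x-3$ on the second. This mapping is bounded and $1$-Lipschitz.

The response is uniform on $[0,1]$, and $\mu_r$ gives masses $3/10,\ 3/10,\ 2/5$ to $-r,\ r,\ r+3$. By (3), assumption (U) holds with $h(r)=r+3$ and $q=2/5$. Let $\mathcal F$ consist of $h$ and the mappings

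$$
k_t(r)=\begin{cases}h(r)+2/\sqrt t,&0\le r\le t/4,\\ 0,&t/4<r\le t,\\ h(r),&t<r\le1,\end{cases}
\qquad t=1,\tfrac12,\tfrac13,\dots
$$

**Proposition 3.** *In this example, (1) has a solution for every $0<\beta\le1$, and every solution has $\mathbb E[e_\beta^2]\ge1$.*

*Proof.* See Supp. Sec. 3 below. ∎

All the printed hypotheses hold here, but (2) fails. The mapping $k_t$ beats $h$ by merging the stimuli $\pm r$ near zero, while it hides a large error on a set of weight zero.

Requiring values in $\Theta$ does not help if $\Theta$ is unbounded. Indeed, adjoin $[5,\infty)$ to $\Theta$, with probability zero and $g=0$ there. All the hypotheses persist, and every $k_t$ now takes values in $\Theta$.

## 6 Discussion and Limitations

**What the proof uses**: Optimality enters only through the comparison $J_\beta(f_\beta,w_\beta)\le\beta/q$, so Theorem 1 applies to any feasible pairs that meet this bound. We never identify the learned weights or prove that they converge. The Lipschitz and integrability assumptions on $g$ are not needed.

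**Exact recovery**: Suppose that distinct stimuli with the same response are at least $\Delta>0$ apart. Then $\rho_\delta(\mathbf r)=0$ almost surely when $2\delta<\Delta$. By (7), $f_\beta(\mathbf r)=h(\mathbf r)$ almost surely for every $\beta<q\Delta^2/8$.

**Ties**: Without (U), solutions need not approach a single target. Take $g(x)=|x|$, the uniform distribution on $[-2,-1]\cup[1,2]$, and $\mathcal F=\{r\mapsto r,\ r\mapsto-r\}$. By symmetry, both members are solutions for every $\beta$.

The proof still gives convergence to the set of best choices. Let $h\in\mathcal F$ be any pseudoinverse maximizing (3), and suppose that $\mu_{\mathbf r}$ almost surely has an atom. Run Step 1 with a strict inequality in the definition of $N_r$. Maximality then shows that $h(\mathbf r)$ is almost surely a heaviest atom. Let $M(r)$ be the finite set of heaviest atoms, and redefine $b(r)$ as the supremum of the point masses outside $M(r)$. Again $b<a$, and Steps 2 and 3 apply with $e_\beta=\operatorname{dist}(f_\beta(\mathbf r),M(\mathbf r))$. This covers the noiseless versions of the three symmetric toy mappings of Goswami and Grover.

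**Limitations**: We do not prove the printed statement verbatim, because Proposition 3 refutes it. We prove it under (T), which is necessary for its conclusion and so follows from any additional assumptions that make it true. The original supplement may contain such assumptions. Since we have not seen it, we cannot compare the two proofs line by line. Like the original theorem, ours concerns the noiseless population problem and gives no finite-sample guarantee.

## References

Chernoff, H. 1964. Estimation of the mode. *Annals of the Institute of Statistical Mathematics* 16: 31–41.

Feng, Y.; Fan, J.; and Suykens, J. A. K. 2020. A statistical learning approach to modal regression. *Journal of Machine Learning Research* 21. arXiv:1702.05960.

Goswami, C.; and Grover, P. 2022. PATHFINDER: Designing stimuli for neuromodulation through data-driven inverse estimation of non-linear functions. arXiv:2211.10823.

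Kallenberg, O. 2002. *Foundations of Modern Probability*, 2nd edition. Springer.

Lee, M.-J. 1989. Mode regression. *Journal of Econometrics* 42: 337–349.

Meng, D.; Zhao, Q.; and Jiang, L. 2015. What objective does self-paced learning indeed optimize? arXiv:1511.06049.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

## Supplementary Material

Nothing below is used in the proof of Theorem 1.

### Supp. Sec. 1: Optimal weights for a fixed mapping

Fix $f$ and put $\ell=\|f(\mathbf r)-\boldsymbol\theta\|^2$. The mean of $w=(\lambda-\ell/(2\beta))_+$ increases continuously from $0$ to $\infty$ as $\lambda$ runs over $[0,\infty)$. Choose $\lambda$ so that the mean is $1$.

Pointwise, $w$ is the unique minimizer of $v\ell+\beta v^2-2\beta\lambda v$ over $v\ge0$. The last term has the same expectation for all feasible weights. Hence $w$ is the almost surely unique optimal weight for $f$. In particular, $V(f)=\min_wJ_\beta(f,w)$ is attained, and the optimal weight is bounded.

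### Supp. Sec. 2: Proof of Proposition 2

(i) Since $h\in\mathcal F$, the errors $e_\beta$ are uniformly bounded.

(ii) Let $L$ be the common Lipschitz constant, and choose $D$ with $\mathbb P(\|\mathbf r\|\le D)>1/2$. By (4), $\mathbb P(e_\beta\le1)>1/2$ for all small $\beta$. For each such $\beta$, some $r_0$ therefore has $\|r_0\|\le D$ and $\|f_\beta(r_0)-h(r_0)\|\le1$. Thus

$$
e_\beta\le1+2L(D+\|\mathbf r\|).
$$

This bound is square-integrable and independent of $\beta$, which gives (T).

(iii) Let $C$ be a closed ball containing $\Theta$, and let $(f,w)$ solve (1). It suffices to show that the event $Z=\{f(\mathbf r)\notin C\}$ is null, since then $e_\beta\le\operatorname{diam}C$ almost surely.

For a bounded feasible weight $v$, the functional $J_\beta(\cdot,v)$ is continuous in mean square. The approximation hypothesis therefore gives

$$
J_\beta(f,w)\le J_\beta(k,v)\quad\text{for all bounded measurable }k\text{ and bounded feasible }v. \tag{8}
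$$

Projecting $f$ onto $C$ strictly decreases the residual on $Z$ and leaves it unchanged elsewhere. Since $w$ is bounded by Supp. Sec. 1, (8) forces $w=0$ almost surely on $Z$.

Suppose that $\mathbb P(Z)>0$. Covering $\Theta$ by finitely many balls of radius $\sqrt\beta$, we find a point $x$ for which $S=Z\cap\{\|\boldsymbol\theta-x\|^2\le\beta\}$ has positive probability. Let $k=x$ where $f\notin C$, and $k=f$ elsewhere. For $0<s<1$, let

$$
v=(1-s)w+s\,\mathbb I[S]/\mathbb P(S).
$$

The two summands have disjoint supports up to a null set, and $\mathbb E[w^2]\ge1$. Hence

$$
J_\beta(k,v)-J_\beta(f,w)\le\beta s-\beta(2s-s^2)\mathbb E[w^2]+\frac{\beta s^2}{\mathbb P(S)}
\le-\beta s+\beta s^2\Big(1+\frac1{\mathbb P(S)}\Big).
$$

This is negative for small $s$, contradicting (8). ∎

### Supp. Sec. 3: Proof of Proposition 3

Fix $0<\beta\le1$, so that $\delta=\sqrt{5\beta}<3$. Both $r$ and $-r$ are at distance at least $3$ from $h(r)$. Consequently $\mathbb P(|h(\mathbf r)-\boldsymbol\theta|\le\delta)=q$. Since $k_t$ differs from $h$ with probability $t$, we also have $\mathbb P(|k_t(\mathbf r)-\boldsymbol\theta|\le\delta)\le q+t$. By (5),

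$$
V(h)\ge\frac\beta q,\qquad V(k_t)\ge\frac\beta q-\frac{\beta t}{q^2}. \tag{9}
$$

Now pair $k_t$ with the uniform weight on $\{x:t/4<|x|\le t\}\cup(3+t,4]$. This set has probability $9t/20+2(1-t)/5=q+t/20$. The residual is at most $t$ on the first part and zero on the second. Therefore

$$
V(k_t)\le\frac{t^3+\beta}{q+t/20}<\frac\beta q\qquad\text{whenever }t^2<\beta/8.
$$

So $\inf_{\mathcal F}V<\beta/q$. By (9), this infimum equals the minimum over finitely many of the $k_t$, and $h$ does not attain it. Together with Supp. Sec. 1, this shows that (1) has a solution and that every solution uses some $k_t$. Finally,

$$
\mathbb E\big[|k_t(\mathbf r)-h(\mathbf r)|^2\big]\ge\frac t4\cdot\frac4t=1. \qquad ∎
$$
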